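\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\proj}{\Pi_\Omega}
\newcommand{\Hc}{\mathcal H}
\newcommand{\qo}{q_{\rm occ}}
\title{\textbf{Bounding voter disagreement from a single reference point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give simpler proofs of the two theorems of Mukherjee (2026) that
bound the expected variance of voter positions after an election. As
in that paper, the policy space is compact and convex, and the shocks
have conditional mean zero and bounded mean square. For a Lipschitz
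attraction toward the policy, we compare each voter with the updated
position of the electorate mean. This proves the winner-radius bound,
with the distance from the policy to the farthest voter replaced by
the distance to the mean, which is never larger. For an arbitrary
distance-dependent response with a common anchor, we reduce the
occupied-distance bound to Chebyshev's sum inequality. The same
calculation gives the exact Lipschitz constant on the occupied spheres
and a refined variance bound that needs no sorting.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When voters move in response to an implemented policy, an election
changes how widely their positions are spread. \citet{Mukherjee2026}
proves two theorems that control this change under conditionally
centered shocks. The first, the winner-radius bound, applies to a
Lipschitz attraction and uses the largest distance $R$ from the policy
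to a voter. The second applies to any distance-dependent response with
a common anchor. It uses a factor $\qo$ computed from the distances
that voters occupy.

Both proofs in that paper follow pairs of voters. They rewrite the
variance as a sum over pairs, remove the projection pair by pair,
return to the sample mean to separate the shocks, and pass to pairs
again to apply a Lipschitz estimate. We avoid these conversions by
using the fact that a variance is at most the mean squared distance to
any one point. Projection and shocks are then handled together in a
single line.

We make two contributions, which use two choices of that point. First,
we take the position that a voter located at the electorate mean would
reach without a shock. One identity then proves the winner-radius
bound under its original assumptions. The proof gives the distance
$\rho\le R$ from the policy to the mean in place of $R$.

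Second, we take the mean of the positions reached without shocks. The
definition of $\qo$ says that two scalar sequences are nonnegative and
increase together, and the occupied-distance bound follows from
Chebyshev's sum inequality for those sequences. The original proof
uses the law of cosines, writes general secants as averages of
adjacent ones, and comments separately on equal radii, zero radii and
changes of sign. We need none of these steps. We prove the whole
theorem, including the exactness of $\qo$ on the occupied spheres.

Section~\ref{sec:preliminaries} fixes notation and recalls three
elementary facts. Section~\ref{sec:model} states the model and proves
the bounds, with an example after each.

\subsection{Related Work}

\paragraph{Disagreement under electoral feedback.}
The model, the factor $\qo$ and the two theorems we reprove are due to
\citet[Theorems 1 and 2]{Mukherjee2026}. We know of no other proofs of
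the variance bounds. The original proofs are already short, and our
saving consists of the steps listed above. Identity \eqref{eq:split}
is Mukherjee's splitting of a pairwise difference, with the second
voter replaced by the mean. The pairs of points that show $\qo$ to be
attained are also taken from that paper. We use none of its results in
our proofs.

\paragraph{Radial maps and monotone sequences.}
\citet[Theorem 1.1]{ACP2015} show that a real Lipschitz function $f$
with $f(0)=0$, applied to the singular values of a matrix, keeps its
Lipschitz constant in the Frobenius norm. Up to interpolation of $f$,
the case of a single column is the Lipschitz assertion of
Theorem~\ref{thm:occupied}. Their Proposition 4.1 treats the planar
case by the same cosine calculation as Mukherjee. We work instead with
the sum and the difference of the map and a multiple of the identity.
This is the change of variables that \citet{Minty1962} used to relate
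nonexpansive and monotone maps. Bounding a variance by centering at
the image of the mean is also a standard device.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Voters and policy}
Let $\Omega\subset\R^p$ be compact and convex, with $p\ge1$. It
contains the voter positions $x_1,\ldots,x_n$, with $n\ge1$, and the
implemented policy $w$. The rule that selected $w$ plays no role. A
bar denotes an average over voters, so that
$\overline{\alpha u}=n^{-1}\sum_i\alpha_iu_i$. Put
\[
 d_i=\norm{x_i-w},\qquad R=\max_i d_i,\qquad \rho=\norm{\bar x-w}.
\]
The triangle inequality gives $\rho\le\bar d\le R$. For a list $v$ of
vectors or scalars, write
\[
 V(v)=\overline{\norm{v-\bar v}^2}=\overline{\norm{v}^2}-\norm{\bar v}^2 .
\]
Voter disagreement is $D=V(x)$ before the update and $D'=V(x')$ after it.

\subsection{Three elementary facts}
For any point $y$ we have
\begin{equation}
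 V(v)\le V(v)+\norm{\bar v-y}^2=\overline{\norm{v-y}^2}.
 \label{eq:center}
\end{equation}
The Euclidean projection $\proj$ onto $\Omega$ satisfies
$\norm{\proj v-\proj y}\le\norm{v-y}$ for all $v,y\in\R^p$
\citep{BC2017}. Finally, Chebyshev's sum inequality
\citep[pp.~43--44]{HLP1952} states that
\begin{equation}
 \overline{\alpha\beta}\ge\bar\alpha\,\bar\beta
 \label{eq:cheb}
\end{equation}
whenever the real numbers $\alpha_i$ and $\beta_i$ are nondecreasing
functions of $d_i$. It follows by averaging
$(\alpha_i-\alpha_j)(\beta_i-\beta_j)\ge0$ over $i$ and $j$.

\section{Model and Analysis}
\label{sec:model}

We first remove the projection and the shocks for an arbitrary
response. We then choose a reference point for each of the two
responses in \citet{Mukherjee2026}.

\subsection{Projection and shocks}
Let $\Hc$ be the information available once the policy is chosen and
before the shocks occur. It determines $x$, $w$ and a noiseless
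destination $z_i\in\R^p$ for each voter. The new positions are
$x_i'=\proj(z_i+\varepsilon_i)$. Throughout we assume
\begin{equation}
 \E[\varepsilon_i\mid\Hc]=0\ \text{ for all } i,\qquad
 \frac1n\sum_i\E[\norm{\varepsilon_i}^2\mid\Hc]\le\sigma_x^2 .
 \label{eq:shocks}
\end{equation}
We do not assume that the shocks are independent.

\begin{lemma}[Reference point]
\label{lem:reference}
For every point $y\in\R^p$ determined by $\Hc$,
\[
 \E[D'\mid\Hc]\le\overline{\norm{z-y}^2}+\sigma_x^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:center} and the projection inequality,
\[
 D'\le\overline{\norm{x'-\proj y}^2}\le\overline{\norm{z-y+\varepsilon}^2}.
\]
Expand the last square and apply \eqref{eq:shocks}.
\end{proof}

\subsection{Distance to the mean and voter disagreement}
In the winner-only response, the destination of voter $i$ is
\begin{equation}
 z_i=x_i+g(d_i)(w-x_i),
 \label{eq:voter}
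\end{equation}
where $0<\eta_{\min}\le g\le\eta_{\max}<1$ on
$[0,\operatorname{diam}(\Omega)]$.

\begin{theorem}[Winner radius bound, strengthened]
\label{thm:radius}
Assume \eqref{eq:shocks} and \eqref{eq:voter}, and let $g$ be
$L_g$-Lipschitz. Then
\[
 \E[D'\mid\Hc]\le(1-\eta_{\min}+L_g\rho)^2D+\sigma_x^2
 \le(1-\eta_{\min}+L_gR)^2D+\sigma_x^2 .
\]
\end{theorem}

\begin{proof}
Take $y=\bar x+g(\rho)(w-\bar x)$. Then
\begin{equation}
 z_i-y=(1-g(d_i))(x_i-\bar x)+(g(\rho)-g(d_i))(\bar x-w).
 \label{eq:split}
\end{equation}
Since $|\rho-d_i|\le\norm{x_i-\bar x}$, the norm of this vector is at
most $(1-\eta_{\min}+L_g\rho)\norm{x_i-\bar x}$. Apply
Lemma~\ref{lem:reference} and $\rho\le R$.
\end{proof}

The outer bound is Theorem 1 of \citet{Mukherjee2026}. For an example
in which the inner bound says more, take that paper's baseline
response $g(d)=0.05+0.17d/\sqrt2$ on the unit square. Place equal camps
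at two opposite corners and the policy at the center. The factor with
$R$ is $1.035$, and the factor with $\rho$ is $0.95$. Only the second
shows that the noiseless update reduces disagreement.

\subsubsection{The occupied distances}
We now allow an anchor $m\in\R^p$, a real coefficient $a$ and any real
function $\gamma$, all determined by $\Hc$. The destinations are
$z_i=T(x_i)$, where
\begin{equation}
 T(\xi)=\xi+a(m-\xi)+\gamma(\norm{\xi-w})(w-\xi).
 \label{eq:anchored}
\end{equation}
Write $x_i=w+d_iu_i$ for a unit vector $u_i$, chosen arbitrarily if
$d_i=0$. With $f(d)=d[1-a-\gamma(d)]$, substitution gives
\begin{equation}
 z_i=w+a(m-w)+f(d_i)u_i .
 \label{eq:radial}
\end{equation}
Let $r_1<\cdots<r_N$ be the distinct values of the $d_i$, and define
\begin{equation}
 \theta=\max_{k:\,r_k>0}\frac{|f(r_k)|}{r_k},\qquad
 \qo=\max\left\{\theta,\
 \max_{1\le k<N}\frac{|f(r_{k+1})-f(r_k)|}{r_{k+1}-r_k}\right\}.
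 \label{eq:qocc}
\end{equation}
A maximum over the empty set is zero. The next statement is Theorem 2
of \citet{Mukherjee2026}.

\begin{theorem}[Occupied-distance bound]
\label{thm:occupied}
Assume \eqref{eq:shocks} and \eqref{eq:anchored}. Then
\[
 \E[D'\mid\Hc]\le\qo^2D+\sigma_x^2 .
\]
Moreover, for fixed $w,a,m$ and $\gamma$, the least Lipschitz constant
of $T$ on the union $\Sigma\subset\R^p$ of the spheres with center $w$
and radii $r_1,\ldots,r_N$ is $\qo$.
\end{theorem}

\begin{proof}
Put $q=\qo$, $\alpha_i=qd_i+f(d_i)$ and $\beta_i=qd_i-f(d_i)$. By
\eqref{eq:qocc} and $f(0)=0$, both sequences are nonnegative and
nondecreasing in $d_i$. Factoring differences of squares gives
\begin{equation}
 q^2V(x)-V(z)
 =\overline{\alpha\beta}-\big\langle\overline{\alpha u},\overline{\beta u}\big\rangle
 \ \ge\ \overline{\alpha\beta}-\bar\alpha\,\bar\beta\ \ge\ 0 .
 \label{eq:key}
\end{equation}
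The first inequality uses $\norm{\overline{\alpha u}}\le\bar\alpha$ and
$\norm{\overline{\beta u}}\le\bar\beta$, and the second is
\eqref{eq:cheb}. Lemma~\ref{lem:reference} with $y=\bar z$ gives the
variance bound.

The calculation \eqref{eq:key} holds for any list of points in
$\Sigma$. For a list of two points, it says that $T$ is $q$-Lipschitz.
For a unit vector $u$, the pairs $w\pm r_ku$ and the pairs
$w+r_ku$, $w+r_{k+1}u$ attain every ratio in \eqref{eq:qocc}, so no
smaller constant works.
\end{proof}

\subsubsection{A bound without sorting}
The first inequality in \eqref{eq:key} uses only nonnegativity. If we
stop there, we no longer need the secants in \eqref{eq:qocc}. Write
$f(d)$ for the list of values $f(d_i)$.

\begin{corollary}[Radial and angular parts]
\label{cor:parts}
Under the assumptions of Theorem~\ref{thm:occupied},
\[
 \E[D'\mid\Hc]\le V(f(d))+\theta^2\big(D-V(d)\big)+\sigma_x^2
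 \le\qo^2D+\sigma_x^2 .
\]
\end{corollary}

\begin{proof}
For any $q$ we have
$\overline{\alpha\beta}-\bar\alpha\,\bar\beta=q^2V(d)-V(f(d))$. With
$q=\theta$ the sequences $\alpha$ and $\beta$ remain nonnegative, so
the first inequality in \eqref{eq:key} reads
$\theta^2D-V(z)\ge\theta^2V(d)-V(f(d))$.
Lemma~\ref{lem:reference} with $y=\bar z$ gives the first bound. With
$q=\qo$, the last inequality in \eqref{eq:key} reads
$V(f(d))\le\qo^2V(d)$. The second bound follows because
$\theta\le\qo$ and $D-V(d)=\bar d^{\,2}-\rho^2\ge0$.
\end{proof}

For example, take $\Omega=[-\tfrac12,\tfrac12]$, $w=m=0$, four voters
at $\pm0.2$ and $\pm0.3$, and no shocks. At these distances the Sorting
pressure response of \citet{Mukherjee2026} has
$f(d)=d(0.955+0.125d)$. Then $\qo=1.0175$, so
Theorem~\ref{thm:occupied} allows disagreement to grow. Here
$\theta=0.9925$, $D=0.065$ and $V(d)=0.0025$, and
Corollary~\ref{cor:parts} gives
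\[
 D'\le0.050875^2+0.9925^2\cdot0.0625<0.0642<D .
\]

\section{Conclusion}
\label{sec:conclusion}

Under the shock conditions \eqref{eq:shocks}, both voter bounds follow
by measuring the updated electorate from one point. For a Lipschitz
attraction, using the updated position of the mean shows that the
winner radius can be replaced by the distance from the policy to the
mean. For an anchored distance-dependent response, using the mean
destination reduces the occupied-distance bound to Chebyshev's sum
inequality. Our arguments concern the voter update. We have not
revisited the candidate bound, the two-camp comparison or the
simulations in \citet{Mukherjee2026}.

\end{document}
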